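# The Price of a Unique Fit in Covariate Adjustment for Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rubin and van der Laan (2008a) adjust a randomized experiment with a binary outcome by fitting a sigmoid with weighted least squares. The best such fit is never asymptotically worse than no adjustment. However, the criterion can have several minima, and they asked how it might be modified so that the fit converges. We determine the cost of doing this with estimating equations that have a single root.

With $d\ge2$ covariates, consider any Fisher consistent system of $d+1$ equations for the $d+1$ coefficients that is continuous in the covariates and never has two roots. We show that, when treatment has no effect, solving it must be equivalent to minimizing a convex loss. For every such system and every continuous, strictly increasing link onto $(0,1)$, we construct a distribution under which adjustment multiplies the asymptotic variance by at least $2-\epsilon$. The best element of the same working model multiplies it by at most $\epsilon$. For the logistic link the factor $2$ is exact at every allocation ratio, because weighted maximum likelihood never does worse. If the system may be chosen with knowledge of the event rate, the exact factor for this link is $5/4$.

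## 1 The Adjusted Estimator

Suppose $n$ subjects are drawn independently from a population, and a fixed number of them, chosen at random, are treated. The treated fraction tends to $\pi\in(0,1)$. For each subject we record $O=(W,\Delta,Y)$, consisting of covariates $W\in\mathbb R^d$, a treatment indicator, and a binary outcome. The counterfactual outcomes $Y_T$ and $Y_C$ have means $\mu_T$ and $\mu_C$, and the target is $\mu=\mu_T-\mu_C$.

For a function $Q$, let $\mu_{n,Q}$ be the difference between the two arms' averages of $Y-Q(W)$. Suppose a fit $Q_n$ is symmetric in the observations, lies in a Donsker class, and converges in probability to $Q$ in $L^2(P_W)$. By Lemmas 1 and 2 of Rubin and van der Laan (2008a), $\sqrt n(\mu_{n,Q_n}-\mu)$ is then asymptotically normal with mean zero and variance

$$\sigma^2(Q)=\frac{\operatorname{Var}(Y_T-Q(W))}{\pi}+\frac{\operatorname{Var}(Y_C-Q(W))}{1-\pi}.$$

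The unadjusted estimator has asymptotic variance $\sigma^2(0)$. Put $Z=(1-\pi)Y_T+\pi Y_C$, and call $m=E[Z]$ the *event rate*. Expanding the variances gives

$$\pi(1-\pi)\{\sigma^2(Q)-\sigma^2(0)\}=\operatorname{Var}(Z-Q(W))-\operatorname{Var}(Z).\tag{1}$$

Write $x=(1,w^T)^T$ and $\theta=(\alpha,\beta^T)^T$. The working model is

$$\mathcal Q=\{Q_\theta(w)=F(\theta^Tx):\ \theta\in\mathbb R^{d+1}\}.$$

Here the *link* $F$ is a continuous, strictly increasing map of $\mathbb R$ onto $(0,1)$, such as the logistic, probit, or complementary log-log curve. Rubin and van der Laan also include an additive constant, which cancels from $\mu_{n,Q}$ and is omitted here.

Let $\mathcal P$ be the set of laws of $(W,Y_T,Y_C)$ under which $W$ is bounded with nonsingular covariance, and both $E[Y_T|W]$ and $E[Y_C|W]$ lie strictly between zero and one. Let $\mathcal P_0\subset\mathcal P$ contain the laws under which $W$ has finite support and $Y_T=Y_C$. Our lower bounds use only $\mathcal P_0$, while our upper bounds hold on all of $\mathcal P$.

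## 2 Fitting Rules

Empirical efficiency maximization fits $\theta$ by least squares, with weight $\pi^{-2}$ on treated subjects and $(1-\pi)^{-2}$ on controls. A global minimizer of the population criterion is efficient if $E[Z|W]\in\mathcal Q$, and it satisfies $\sigma^2(Q)\le\sigma^2(0)$ in any case. The criterion is not convex, however. Section 4.2 of Rubin and van der Laan (2008a) points to local minima, and leaves open how the procedure could be changed to secure convergence of $Q_n$.

A natural repair is to look for other equations that have only one solution. We allow a wide choice. A *fitting rule* is any function

$$\psi(\theta;w,\delta,y)\in\mathbb R^{d+1}$$

that is continuous in $w$. It may depend on $\pi$, and it need not be a gradient or be continuous in $\theta$. The fit solves $\sum_i\psi(\theta;O_i)=0$. A *root* under $P$ is a solution of $E_P\psi(\theta;O)=0$, where $\Delta$ is Bernoulli($\pi$) and independent of $(W,Y_T,Y_C)$.

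We call $\psi$ a *single-root rule* if it has two properties.

**(FC)** *Fisher consistency.* If $P\in\mathcal P_0$ and $P(Y=1|W)=Q_\theta(W)$, then $\theta$ is a root.

**(U)** *Uniqueness.* No $P\in\mathcal P_0$ has two roots.

We write $Q_P$ for the element of $\mathcal Q$ at the root. Thus $\sigma^2(Q_P)$ is the asymptotic variance of the adjusted estimator whenever the sample root is consistent for the population root.

## 3 Which Rules Have a Single Root?

One might hope that unusual weights, or equations that come from no criterion at all, could give uniqueness without convexity. The first theorem rules this out. Proofs are in the appendix. Under $\mathcal P_0$, a rule matters only through its average over the two arms,

$$\bar\psi(\theta;w,y)=\pi\psi(\theta;w,1,y)+(1-\pi)\psi(\theta;w,0,y).$$

**Theorem 1.** *Let $d\ge2$. A fitting rule is a single-root rule if and only if*

$$\bar\psi(\theta;w,y)=\{y-F(\eta)\}\,k(\eta,w)\,A(\theta)x,\qquad\eta=\theta^Tx,\tag{2}$$

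*where each $A(\theta)$ is an invertible matrix, $k$ is positive and continuous in each argument, and*

$$g_0=Fk\ \text{ is nondecreasing in }\eta,\qquad g_1=(1-F)k\ \text{ is nonincreasing in }\eta.\tag{3}$$

*Every $P\in\mathcal P_0$ then has exactly one root. It minimizes the expectation of the loss $\int_0^\eta\{F(t)-y\}k(t,w)\,dt$, which is convex in $\eta$.*

For the logistic link, maximum likelihood has $k=1$ and satisfies (3). Least squares has $k=F(1-F)$ and does not.

## 4 The Cost of a Single Root

### 4.1 Lower Bound

The next result shows that no single-root rule keeps the guarantee $\sigma^2(Q)\le\sigma^2(0)$. The failure can occur even when the working model contains an almost perfect adjustment.

**Theorem 2.** *Let $d\ge2$. Fix any link, any $\pi$, any single-root rule, and any $\epsilon>0$.*

*(A) There is a $P\in\mathcal P_0$ for which*

$$\sigma^2(Q_P)\ge(2-\epsilon)\sigma^2(0),\qquad \inf_{Q\in\mathcal Q}\sigma^2(Q)\le\epsilon\,\sigma^2(0),$$

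*and for which $\sigma^2(\gamma Q_P)\ge(1-\epsilon)\sigma^2(0)$ for every real $\gamma$.*

*(B) For every $m\in(0,1)$, there is a $P\in\mathcal P_0$ with event rate $m$ for which $\sigma^2(Q_P)\ge(1-\epsilon)\sigma^2(0)$ and $\inf_{Q\in\mathcal Q}\sigma^2(Q)\le\epsilon\,\sigma^2(0)$.*

The example puts non-events at the corners of a triangle, and events at an interior point near one edge. A steep sigmoid separates the events from nearly all the non-events. A corner of very small mass prevents the rule from finding it. In (A), the fit instead gives predictions near one to a group of non-events at least about as large as the group of events. The triangle can be made arbitrarily small, so downweighting large covariate values does not help.

### 4.2 Attaining the Bound

For the upper bounds we use the weights of empirical efficiency maximization, in rules of the form

$$\psi=\Big(\frac{\delta}{\pi^2}+\frac{1-\delta}{(1-\pi)^2}\Big)\{y-F(\eta)\}\,k(\eta)\,x,\tag{4}$$

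with $k$ positive, continuous, and satisfying (3). As shown in the appendix, such a rule has exactly one root under every $P\in\mathcal P$, and its sample fit converges to $Q_P$. It is efficient whenever $E[Z|W]\in\mathcal Q$. With the logistic link and $k=1$, it is a weighted logistic regression of $Y$ on $W$, with no treatment term.

**Theorem 3.** *Let $F$ be logistic, and use (4) with $k=1$. For all $d\ge1$, all $\pi$, and all $P\in\mathcal P$,*

$$\sigma^2(Q_P)\le2\sigma^2(0).$$

*If $|\operatorname{logit}m|\le2$, then $\sigma^2(Q_P)\le\frac54\sigma^2(0)$.*

For the logistic link and $d\ge2$, the smallest worst-case variance ratio among single-root rules is therefore exactly $2$.

### 4.3 Known Event Rate

Theorem 2(A) exploits the fact that one rule must cope both with rare events and with rare non-events. An analyst will often know which to expect. Such knowledge lowers the cost, but even knowing the rate exactly does not remove it.

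**Theorem 4.** *(A) Let $d\ge2$. For every link and every $\epsilon>0$, there is an $m_0>0$ with the following property. For every $m\in(0,m_0)$ and every single-root rule, some $P\in\mathcal P_0$ with event rate $m$ has*

$$\sigma^2(Q_P)\ge(\tfrac54-\epsilon)\sigma^2(0).$$

*(B) Let $F$ be logistic. For every $m\in(0,1)$ there is a rule of the form (4) such that $\sigma^2(Q_P)\le\frac54\sigma^2(0)$ for all $P\in\mathcal P$ with event rate $m$.*

The rule in (B) is explicit. If $|\operatorname{logit}m|\le2$, take $k=1$. If $\operatorname{logit}m<-2$, put $L=\eta-\operatorname{logit}m$ and take

$$\{1-F(\eta)\}k(\eta)=\begin{cases}1,&L\le b,\\ b/L,&L>b,\end{cases}\qquad\text{where }\ \sinh b=\frac1{8m(1-m)}.\tag{5}$$

If $\operatorname{logit}m>2$, first exchange the two outcome labels.

## 5 Relationship to Earlier Work

### 5.1 Guarantees for Nonlinear Adjustment

Rubin and van der Laan (2008b) showed that a logistic model fitted by likelihood can be worse than no adjustment. Cohen and Fogarty (2024) give further examples. These concern particular fitting methods. Theorems 2–4 cover all single-root rules, and identify the best constants for the logistic link.

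Cohen and Fogarty recover the comparison with the unadjusted estimator through a second, linear regression on the fitted values. Bannick et al. (2023) extend such calibration to covariate-adaptive randomization. Calibration leaves the class $\mathcal Q$, so it does not conflict with our bounds. The last assertion of Theorem 2(A) shows its limit in our setting: rescaling $Q_P$ prevents harm, but may recover almost none of the gain that empirical efficiency maximization aims for.

### 5.2 Convex Losses and Multiple Roots

Sontag and Sussmann (1989) and Auer, Herbster, and Warmuth (1996) exhibit local minima for least squares with a sigmoid. Domínguez and Lobato (2004) show that estimating equations can have false roots even under a correct model.

For a loss already known to be a function of the linear predictor, conditions like (3) are the standard description of convexity (Buja, Stuetzle, and Shen, 2005; Reid and Williamson, 2010). Finocchiaro and Frongillo (2018) obtain convex losses for continuous elicitable scalar properties. What Theorem 1 adds is that uniqueness forces a general vector equation to be, up to a matrix factor, the gradient of such a loss.

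Misleading a convex loss with a small mass of high leverage is an idea from classification; see Long and Servedio (2010) and Ben-David et al. (2012). The third corner of our triangle plays this role. For $L\le b$, rule (5) corresponds to the calibration loss studied by Tan (2020) for propensity scores.

## 6 A Numerical Example

The three-point law underlying the lower bounds can be checked by hand. Let $W$ equal $1,-1,-3$ with probabilities proportional to $1,2,657$, and let $Y_T=Y_C=1$ exactly when $W=-1$. The logistic fit $\eta=W\log9$ predicts $0.9$, $0.1$, and $1/730$.

The residuals, multiplied by $1,2,657$, are $-0.9,\ 1.8,\ -0.9$. They are orthogonal to $1$ and $W$, so this is the maximum likelihood fit. Its variance ratio is

$$\frac{\sigma^2(Q)}{\sigma^2(0)}=\frac{3(0.81)+657/730^2}{2\cdot658/660}\approx1.22.$$

Since treatment has no effect, the same limit results from adding a treatment term or from fitting the arms separately. The event rate here is $1/330$, and our constructions approach the constant $2$ only as the rate tends to zero or one.

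## 7 Discussion

For a sigmoidal working model with at least two covariates, a fitting rule cannot combine Fisher consistency, a single root, and a guarantee against losing precision. For the logistic link, insisting on the first two costs a worst-case factor of exactly $2$, or $5/4$ if the event rate is known.

The results concern one system of $d+1$ equations. They do not cover procedures that compare several roots, break ties with a vanishing penalty, or estimate auxiliary parameters. For links other than the logistic we have proved only the lower bounds.

It matters that $F$ never reaches zero or one. For the clipped link $F(\eta)=\min\{1,\max(0,\eta)\}$, the convex loss $2\int_y^\eta\{F(t)-y\}dt$ is a version of the modified Huber loss of Zhang (2004). It is at least $\{y-F(\eta)\}^2$, with equality for $\eta\in[0,1]$. Its weighted minimizer therefore has weighted squared error no larger than that of any constant, and does no harm by Lemma 3(C) of Rubin and van der Laan (2008a).

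## Appendix: Proofs of Theorems 1–4

**Remark on proofs.** We use the local form of the fundamental theorem of projective geometry (see Shiffman, 1995). For $d\ge2$, a continuous injective map from a connected open subset of $\mathbb{RP}^d$ into $\mathbb{RP}^d$ that sends collinear points to collinear points is the restriction of an invertible projective linear map.

**Proof of Theorem 1, sufficiency.** Property (FC) is immediate from (2). For $q\in(0,1)$, the function

$$(F-q)k=(1-q)g_0-qg_1$$

is strictly increasing in $\eta$. Indeed, (3) holds, and $g_0/g_1=F/(1-F)$ is constant on no interval. The function also changes sign.

Take $q=P(Y=1|W)$. Because $W$ has nonsingular covariance, the expected loss is strictly convex in $\theta$, and its slope is eventually positive along every ray from the origin. It therefore has exactly one stationary point. Its gradient is $-A(\theta)^{-1}E\bar\psi$, so the stationary points are the roots.

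For (4) and $P\in\mathcal P$, the population equation is $E[\{Z-F(\eta)\}k(\eta)x]=0$. The same argument applies with $q=E[Z|W]$, using monotone convergence along rays. The sample criteria are convex and converge pointwise in probability, so their minimizers converge in probability to the root. Finally, $\mathcal Q$ is a bounded VC-subgraph class, and hence Donsker. □

**Proof of Theorem 1, necessity.** A law in $\mathcal P_0$ is a choice of strictly positive masses on $S\times\{0,1\}$, where $S$ is finite and affinely spans $\mathbb R^d$. Varying the covariate masses in (FC) shows that

$$Q_\theta(w)\bar\psi(\theta;w,1)+\{1-Q_\theta(w)\}\bar\psi(\theta;w,0)=0$$

for each $w$. Hence $\bar\psi=\{y-Q_\theta(w)\}h_\theta(w)$, where $h_\theta(w)=\bar\psi(\theta;w,1)-\bar\psi(\theta;w,0)$ is continuous in $w$.

*Step 1: the direction of $h_\theta$.* Let $w_0,\dots,w_d$ be affinely independent. Suppose $\sum_jc_jh_\theta(w_j)=0$ with some $c_j\ne0$. Give the points equal mass, and set $P(Y=1|w_j)=Q_\theta(w_j)+tc_j$ for a small $t>0$. Then $\theta$ is a root. By interpolation, the model is correct at some $\theta'\ne\theta$, which is a second root by (FC). This contradicts (U).

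So $\det[h_\theta(w_0),\dots,h_\theta(w_d)]$ is nonzero on affinely independent tuples. The positively oriented tuples form a connected set, so the determinant has constant sign there. Exchanging two points shows that it has the opposite sign on negatively oriented tuples. An affinely dependent tuple is a limit of tuples of both orientations, so the determinant vanishes on it.

It follows that $w\mapsto[h_\theta(w)]$ is a continuous injection of $\mathbb R^d$ into $\mathbb{RP}^d$. It also preserves collinearity. Otherwise the images of three collinear points could be extended to a basis by further values of $h_\theta$, giving a dependent tuple with nonzero determinant.

The theorem quoted above now gives $h_\theta(w)=k_\theta(w)A(\theta)x$, with $A(\theta)$ invertible and $k_\theta$ continuous and nowhere zero. We may take $k_\theta>0$. We remain free to multiply each $k_\theta$ by a positive constant, dividing $A(\theta)$ by the same constant.

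*Step 2: comparing two parameter values.* Fix $\theta\ne\theta'$, and write $p,p',k,k'$ for $Q_\theta,Q_{\theta'},k_\theta,k_{\theta'}$. Let $C\subset\mathbb R^{2d+2}$ be the convex cone generated by the vectors

$$v(w,y)=\big((y-p)kx,\ (y-p')k'x\big).$$

Suppose $C$ were a linear subspace. It would then be generated as a cone by the vectors from $S\times\{0,1\}$, for some finite affinely spanning $S$. The negative of their sum would be a nonnegative combination of them. A strictly positive combination would therefore vanish, making both $\theta$ and $\theta'$ roots of one law.

Thus $C$ is not a subspace, and some nonzero linear functional is nonnegative on $C$. In other words, there are affine functions $a(w)$ and $a'(w)$, not both zero, with

$$(y-p)ka\ \ge\ (y-p')k'a'\tag{6}$$

for all $w$ and $y\in\{0,1\}$, and hence for all $y\in[0,1]$.

Put $D(w)=(\theta'-\theta)^Tx$, which has the sign of $p'-p$. Taking $y=p'$ and then $y=p$ in (6) gives $aD\ge0$ and $a'D\ge0$ on $\mathbb R^d$. Both $a$ and $a'$ are therefore nonnegative multiples of $D$. If either were zero, (6) at $y=0$ and $y=1$ would force the other to be zero. So there is a constant $\rho(\theta,\theta')>0$ with

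$$D\,\{(y-p)k-\rho(\theta,\theta')(y-p')k'\}\ge0\qquad\text{for all }w,y.\tag{7}$$

If the slopes $\beta$ and $\beta'$ differ, then $D$ changes sign across the hyperplane $\{D=0\}$, on which $p=p'$. Continuity and (7) give

$$k_\theta=\rho(\theta,\theta')\,k_{\theta'}\quad\text{on }\{w:\theta^Tx=\theta'^Tx\}.\tag{8}$$

*Step 3: removing $\rho$.* By (8), $\rho(\theta',\theta)=1/\rho(\theta,\theta')$ when the slopes differ. If $\beta,\beta',\beta''$ are not collinear, the three linear predictors agree at some $w$, and (8) gives

$$\rho(\theta,\theta')\rho(\theta',\theta'')=\rho(\theta,\theta'').\tag{9}$$

If the slopes are distinct but collinear, choose a fourth parameter whose slope is off their line. Applying (9) to the three triples containing it shows that (9) still holds.

Rescale each $k_\theta$ with $\beta\ne0$ so that $\rho(\theta,0)=1$. By (9), $\rho=1$ for all pairs with distinct nonzero slopes. If $\theta$ has slope zero, (9) then shows that $\rho(\theta,\theta')$ is the same for all $\theta'$ with nonzero slope. Rescale $k_\theta$ to make this value one. Now $\rho=1$ for every pair with distinct slopes.

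Two different parameters whose linear predictors agree at $w$ have distinct slopes. Hence (8) shows that $k_\theta(w)=k(\theta^Tx,w)$ for a single function $k$. Given $w$ and $\eta<\eta'$, choose parameters with distinct slopes whose linear predictors at $w$ are $\eta$ and $\eta'$. Then (7) is exactly (3).

Taking $\beta=0$ shows that $k$ is continuous in $w$. Continuity in $\eta$ follows from (3), which places $k(\eta',w)/k(\eta,w)$ between $F(\eta)/F(\eta')$ and $\{1-F(\eta)\}/\{1-F(\eta')\}$. □

**The construction.** Fix a single-root rule, and abbreviate $g_y(\eta,0)$ to $g_y(\eta)$. Take $\eta_-\le\eta_+$ and $c\in(0,1)$, and put $\eta_*=c\eta_++(1-c)\eta_-$. Write $F_-,F_*,F_+$ for the values of $F$ at these points. Let $P^*$ be the law of a pair $(Q,Y)$ that equals $(F_*,1)$, $(F_+,0)$, and $(F_-,0)$ with probabilities proportional to

$$1,\qquad s_+=c\,\frac{g_1(\eta_*)}{g_0(\eta_+)},\qquad s_-=(1-c)\frac{g_1(\eta_*)}{g_0(\eta_-)}.$$

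**Lemma A.1.** *Let $d\ge2$. There are laws $P_t\in\mathcal P_0$, with the same event rate as $P^*$, such that as $t\downarrow0$ the law of $(Q_{P_t}(W),Y)$ tends to $P^*$ in total variation and $\inf_{Q\in\mathcal Q}\sigma^2(Q)\to0$.*

*Proof.* Let $\theta$ have intercept zero and slope $(1/t,0,\dots,0)$. In the first two covariate coordinates, with the rest zero, take

$$w_+=t(\eta_+,0),\quad w_-=t(\eta_-,0),\quad w_\circ=t(\eta_*,1),\quad w_*=t(\eta_*,t).$$

Then

$$w_*=(1-t)c\,w_++(1-t)(1-c)\,w_-+t\,w_\circ.$$

Put mass $1/g_1(\eta_*,w_*)$ on an event at $w_*$. At each of the other three points put a non-event, with mass equal to its coefficient above divided by $g_0(\theta^Tx,w)$. Since $(y-F)k$ equals $g_1$ at an event and $-g_0$ at a non-event, (2) integrates to zero at $\theta$.

Normalize the masses. By continuity in $w$, the law of $(Q_\theta(W),Y)$ tends to $P^*$, and the mass at $w_\circ$ tends to zero.

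Mixing in any law with $P(Y=1|W)=Q_\theta(W)$ preserves the root. Mix in, with weight $t$, such a law on a finite affinely spanning set containing the four points. The result belongs to $\mathcal P_0$. Its event rate tends to the rate $m$ of $P^*$. We make the rate exactly $m$ by mixing in, with weight tending to zero, another such law at a single point where $Q_\theta$ is $m/2$ or $(1+m)/2$. Call the result $P_t$. By (U), $Q_{P_t}=Q_\theta$.

Outside an event of vanishing probability, $Y$ is the indicator that the second covariate exceeds $t^2/2$. Steep elements of $\mathcal Q$ approximate this indicator at $w_+,w_-,w_*$, which proves the last claim. □

Under $\mathcal P_0$ we have $\sigma^2(Q)/\sigma^2(0)=\operatorname{Var}(Y-Q)/\operatorname{Var}(Y)$. By Lemma A.1, it suffices to evaluate such ratios under $P^*$. Define

$$J=E[Q|Y=1]-E[Q|Y=0],\qquad R=\frac{E\operatorname{Var}(Q|Y)}{\operatorname{Var}(Y)}.$$

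Conditioning on $Y$ gives

$$\frac{\operatorname{Var}(Y-\gamma Q)}{\operatorname{Var}(Y)}=(1-\gamma J)^2+\gamma^2R.\tag{10}$$

When $R>0$, the minimum over $\gamma$ is $R/(R+J^2)$. Under $P^*$,

$$J=F_*-\frac{s_+F_++s_-F_-}{s_++s_-}\le F_*,\qquad R\ge\frac{(F_+-F_-)^2}{1/s_++1/s_-}.\tag{11}$$

Monotonicity of $g_0$ also gives

$$s_-\ge(1-c)(s_++s_-).\tag{12}$$

Let $G_0=g_0(+\infty)$ and $G_1=g_1(-\infty)$, either of which may be infinite. If $\eta_-\to-\infty$ with $c$ and $\eta_+$ fixed, then

$$F_-\to0,\qquad F_*\to0,\qquad s_+\to\frac{cG_1}{g_0(\eta_+)},\qquad s_-\to\infty.\tag{13}$$

When $G_1=\infty$, the last limit follows from (12). When $G_1<\infty$, it follows from $g_0(\eta_-)\le G_1F_-/(1-F_-)\to0$.

**Proof of Theorem 2A.** Replacing $Y$, $\theta$, and $F(\eta)$ by $1-Y$, $-\theta$, and $1-F(-\eta)$ exchanges $G_0$ and $G_1$ and changes none of the variances. We may thus assume $G_1\ge G_0$.

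Choose $c$ and $\eta_+$ with $cF_+^2>1-\epsilon$, and let $\eta_-\to-\infty$. By (13), the limit of $s_+$ is at least $c$. By (11), $\liminf R\ge cF_+^2$ and $\liminf(1-J)^2\ge1$. So (10) at $\gamma=1$ eventually exceeds $2-\epsilon$.

If $G_1<\infty$, then $s_+$ is bounded and $J\to0$. If $G_1=\infty$, then $R\to\infty$ while $|J|\le1$. In both cases $R/(R+J^2)\to1$. Fix a sufficiently negative $\eta_-$ and apply Lemma A.1. □

**Proof of Theorem 2B.** Take $\eta_-=\eta_+=F^{-1}(m)$. Then $P^*$ has event rate $m$ and constant $Q$. Apply Lemma A.1. □

**Proof of Theorem 4A.** Take $F_+=1/2$ and $c>1-\epsilon$. By (3), $s_+\ge c\,g_1(\eta_+)/g_0(\eta_+)=c$.

The total $1+s_++s_-$ is continuous in $\eta_-$. It equals $2$ at $\eta_-=\eta_+$, and tends to infinity as $\eta_-\to-\infty$. For any $m<1/2$ we can therefore choose $\eta_-$ to make it $1/m$, so that $P^*$ has event rate $m$. Again by (3),

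$$\frac{1-m}{m}=s_++s_-\le\frac{g_1(\eta_-)}{g_0(\eta_-)}=\frac{1-F_-}{F_-},$$

so $F_-\le m$. By (11) and (12), the ratio (10) at $\gamma=1$ is at least

$$\Big[1-F\big(cF^{-1}(\tfrac12)+(1-c)F^{-1}(m)\big)\Big]^2+\Big(\frac12-m\Big)^2\Big[\frac1c+\frac{m}{(1-c)(1-m)}\Big]^{-1}.$$

This bound does not involve the rule, and it tends to $1+c/4$ as $m\to0$. Lemma A.1 completes the proof. □

**Notation for the upper bounds.** From now on $F$ is logistic and the rule has the form (4). Exchanging outcome labels if necessary, assume $m\le1/2$. Put

$$p=F(\eta),\qquad v=m(1-m),\qquad B=\log\frac{1-m}{m},\qquad L=\eta+B.$$

Thus $L$ has the sign of $p-m$. For a constant $\lambda>0$, define

$$\varphi(z,\eta)=(z-p)^2-(z-m)^2+\lambda(z-p)k(\eta)L.$$

**Lemma A.2.** *Suppose that for some $a_0,a_1\ge0$:*

*(i) $\varphi(0,\eta)\le0$ when $p\ge m$, and $\varphi(1,\eta)\le0$ when $p\le m$;*

*(ii) $\varphi(0,\eta)\le a_0m/(1-m)$ when $p\le m$, and $\varphi(1,\eta)\le a_1$ when $p\ge m$.*

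*Then every $P\in\mathcal P$ with event rate $m$ satisfies*

$$\frac{\sigma^2(Q_P)}{\sigma^2(0)}\le1+\frac{a_0+a_1}{1-m}.$$

*Proof.* For $p\ge m$, (i) gives $\lambda kL\ge(p^2-m^2)/p\ge p-m$. For $p\le m$, it gives $\lambda k|L|\ge(m-p)(2-p-m)/(1-p)\ge m-p$. In both cases

$$\varphi(m,\eta)=(p-m)(p-m-\lambda kL)\le0.$$

Since $\varphi$ is affine in $z$, it follows that for $z\in[0,1]$,

$$\varphi(z,\eta)\le\frac{a_1(z-m)_++a_0(m-z)_+}{1-m}.$$

At the root, $L$ is an affine function of $W$, so $E[(Z-p)kL]=0$. By (1),

$$\pi(1-\pi)\{\sigma^2(Q_P)-\sigma^2(0)\}\le E(Z-p)^2-E(Z-m)^2=E\varphi(Z,\eta).$$

Finally, convexity of the positive part gives

$$E(m-Z)_+=E(Z-m)_+\le(1-\pi)\mu_T(1-\mu_T)+\pi\mu_C(1-\mu_C)=\pi(1-\pi)\sigma^2(0).$$

Combining the last three displays proves the lemma. □

In both remaining proofs we use the bound

$$p|L|\le e^\eta|L|=e^{-B}e^L|L|\le\frac1e\cdot\frac m{1-m}\qquad\text{for }L\le0.\tag{14}$$

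**Proof of Theorem 3.** Here $k=1$. Suppose $\lambda$ satisfies

$$\lambda L\ge p-m^2/p\qquad\text{for all }p\ge m.\tag{15}$$

This is the first half of (i). Letting $p\downarrow m$ shows that $\lambda\ge2v$. For $p\le m$ we have $|L|\ge(m-p)/v$, and hence

$$\lambda(1-p)|L|\ge2(1-p)(m-p)\ge(m-p)(2-p-m).$$

This is the second half of (i).

For $p\le m$, we also have $|L|\le\log(m/p)/(1-m)$ and $2\log(m/p)\le m/p-p/m$. Together these give $2vp|L|\le m^2-p^2$. The same calculation with $1-p$ and $1-m$ gives $2v(1-p)L\le(1-m)^2-(1-p)^2$ for $p\ge m$. By (14), condition (ii) holds with

$$a_0=\frac{\lambda-2v}{e},\qquad a_1=(\lambda-2v)\,\omega(B),\qquad\text{where }\ \omega(B)=\sup_\eta\frac{B+\eta}{1+e^\eta}.$$

Note that $\omega(0)\le1/e$. Since $1+\eta\le e^\eta$, we have $\omega(B)\le B-1$ for $B\ge2$.

*Case $B\ge2$.* Take $\lambda=1/B$. If $\eta\ge0$, then $\lambda L\ge1$. If $-B\le\eta\le0$, convexity of $F$ gives $p-m^2/p\le2(p-m)\le L/B$. So (15) holds. Since $mB\le Be^{-B}\le1/e$,

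$$a_0+a_1\le1-\frac{1-1/e}{B}\le1-m.$$

Lemma A.2 gives the factor $2$.

*Case $0\le B\le2$.* Take $\lambda=1/4+v$. The derivative of $p-m^2/p$ in $\eta$ is $p(1-p)+ve^{-L}$, which is at most $\lambda$ for $L\ge0$. So (15) holds. In this range $v>0.1$, and hence $\lambda-2v<0.15$.

On $[0,2]$, the function $\omega$ is convex, being a supremum of affine functions, and $1-m=F(B)$ is concave. The inequality $\omega(B)+1/e\le1.6(1-m)$ therefore follows from its two endpoint cases, $2/e<0.8$ and $1+1/e<1.6F(2)$. Lemma A.2 bounds the ratio by $1+(0.15)(1.6)<5/4$. □

**Proof of Theorem 4B.** By Theorem 3, only $B>2$ remains, and we use (5). Here $v<0.105$, so $\sinh b>1.19$ and $b>1$. Since $e^L/L$ increases for $L\ge1$, the rule satisfies (3).

Take $\lambda=1/(4b)$. From $2v\sinh b=1/4$ we obtain

$$m\le2v\le\lambda\le1/4.$$

Put $H=\min(\lambda L,1/4)$ and $U=(1-m)^2-(1-p)^2$, both viewed as functions of $L$. Then

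$$\varphi(0,\eta)=p^2-m^2-e^\eta H,\qquad\varphi(1,\eta)=H-U,\qquad U'=2p(1-p)^2.$$

We first check (i). For $L\ge0$, we have $p(1-p)\le ve^L$, and so

$$e^{-\eta}(p^2-m^2)=p(1-p)-ve^{-L}\le\min(2v\sinh L,\ 1/4)\le H.$$

The last step uses convexity of $\sinh$ on $[0,b]$. For $L\le0$, we have $U'\le2v\le\lambda$ and $U(0)=0$, so $H\le U$.

We next check (ii). By (14) we can take $a_0=\lambda/e$. To find $a_1$, note that $1/(4v)\le e^b\le1/(4v)+1$. At $L=b$ this gives $1/4\le e^\eta\le1$, because $m<0.12$. There $p\in[1/5,1/2]$, and hence $U'(b)\ge1/4\ge\lambda$. Since $(\log U')'=1-3p\le1$, it follows that $U'(t)\ge\lambda e^{t-b}$ for $t\le b$. Thus, for $L\ge0$,

$$\tfrac14-\varphi(1,\eta)=\lambda(b-L)_++U(L)\ge\int_0^b\min\{\lambda,U'(t)\}\,dt\ge\lambda(1-1/e).$$

We can therefore take $a_1=1/4-\lambda(1-1/e)$. Then

$$a_0+a_1=\frac14-\lambda\Big(1-\frac2e\Big)\le\frac{1-\lambda}4\le\frac{1-m}4,$$

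and Lemma A.2 gives the factor $5/4$. □
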